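\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\EQ}{\mathbf{EQ}}
\newcommand{\PAR}{\mathbf{PAR}}

\begin{document}

\title[Lower Bounds for Pivot-Eliminating Conflict Learning]
{Tight Lower Bounds for Matching with Pivot-Eliminating Conflict Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Nivelle's matching algorithm for geometric resolution learns flat lemmas
by resolution steps in which the pivot variable disappears completely. We
determine the worst-case exponent of this kind of learning, for a fixed number
$k$ of variables and a growing number $m$ of constants. With ternary atoms and
$k\geq4$, it needs $\Theta(m^{k-1})$ steps, as many as plain backtracking.
This remains true when lemmas are arbitrary relations and all reasoning about
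$k-1$ variables is free. With binary atoms, flat lemmas, and free reasoning
about $\ell$ variables $(2\leq\ell<k)$, it needs $m^{k-\ell+o(1)}$ steps. The
hard instances are obtained by a random construction. If the pivot may stay
in the resolvent, as de Nivelle's calculus allows, they have refutations with
$O(\log^k m)$ and $m^{o(1)}$ flat lemmas respectively. Their translations to
SAT have resolution refutations of almost linear length.
\end{abstract}

\maketitle

\section{Introduction}
\label{Sect_introduction}

This paper is about the difference between two kinds of resolution step.
Resolving $X\in\{1,2\}\vee Y=1$ with $X=3\vee Z=2$ gives $Y=1\vee Z=2$, in
which the pivot $X$ no longer occurs. Resolving it with
$X\in\{2,3\}\vee Z=2$ gives $X=2\vee Y=1\vee Z=2$, in which it still occurs.
The calculus of de Nivelle \cite{dN18} permits both steps, but his matching
algorithm makes only steps of the first kind. We show that this restriction
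can cost everything that learning could have gained.

Matching is the central operation of geometric resolution. In \cite{dN18} it
is translated into a generalized constraint satisfaction problem (GCSP), which
is solved either directly, by backtracking with conflict learning, or by a SAT
solver. The two approaches perform comparably in the experiments reported
there, and several ways of improving the direct algorithm are raised:
forgetting heuristics, deep backtracking, the use of lemmas in propagation,
and filtering. We ask how much such improvements can achieve. A prover matches
the same formula into a growing interpretation, so we fix the number $k$ of
variables and let the number $m$ of constants grow. All asymptotic notation is
meant in this way.

We first give the definitions needed for stating the results. Our instances
have no blockings (negative constraints), so we leave these out.

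\begin{defi}
Let $V=\{1,\ldots,k\}$ be the set of variables and $D$ a set of $m$ constants.
A \emph{substitution} is a partial function from $V$ to $D$. A \emph{clause}
is a set of substitutions with a common domain, which are called its
\emph{substlets}. A \emph{GCSP} is a set of clauses. A substitution
\emph{violates} a clause if it is defined on all variables of the clause and
extends none of its substlets. It is \emph{consistent} if it violates no
clause, and \emph{consistent on} $W$ if its restriction to $W$ is consistent.
A \emph{solution} is a consistent member of $D^V$.
\end{defi}

\noindent
Every such GCSP is the translation of a matching instance. The formula has a
premise $P_{\bf f}(\overline v)$ with a separate predicate for each clause,
and no conclusions. The interpretation contains $P_{\bf t}(\overline x)$ for
each substlet $\overline v/\overline x$ of that clause, together with the
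domain atoms. In our examples, the formula depends only on $k$.

\begin{defi}[{\cite[Definitions 4.1 and 4.3]{dN18}}]
A \emph{flat lemma} $\lambda$ gives each variable $v$ a set
$\lambda(v)\subseteq D$, and stands for $\bigvee_v v\in\lambda(v)$. The
\emph{lemma calculus} has the following rules:
\begin{description}
\item[PROJECTION] Derive $\lambda$ from a clause in which every substlet
contains an assignment $v/x$ with $x\in\lambda(v)$.
\item[RESOLUTION] From lemmas $\lambda_j$ and a \emph{pivot} $v$, derive the
lemma with $\lambda(v)=\bigcap_j\lambda_j(v)$ and
$\lambda(w)=\bigcup_j\lambda_j(w)$ for $w\neq v$.
\end{description}
A \emph{refutation} derives the empty lemma, in which all $\lambda(v)$ are
empty.
\end{defi}

\noindent
We identify a lemma with the set of total substitutions that it
\emph{rejects}. A flat lemma then becomes the \emph{box}
$\prod_v(D\setminus\lambda(v))$, and the empty lemma becomes $D^V$. A nonempty
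box is a projection of a clause iff all its members violate the clause. The
next definition restricts resolution to steps of the first kind, and is
generous in other respects.

\begin{defi}
A \emph{lemma} is any set $F\subseteq D^V$. It \emph{ignores} $v$ if
membership in $F$ does not depend on the value of $v$. An \emph{elimination
refutation of order} $\ell$ is a sequence of lemmas that ends in $D^V$, in
which each lemma $F$ is justified by one of two rules:
\begin{description}
\item[LOCAL] There is a set $W$ of at most $\ell$ variables on which no member
of $F$ is consistent.
\item[ELIMINATION] $F$ ignores a \emph{pivot} $v$, and for every $x\in D$ some
earlier lemma, the \emph{premise for} $x$, contains
$\{\alpha\in F\mid\alpha(v)=x\}$.
\end{description}
The \emph{length} is the number of eliminations, so LOCAL is free. The
refutation is \emph{flat} if the conclusion of every elimination is a box.
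\end{defi}

\noindent
We prove the following two theorems.

\begin{thm}
\label{Thm_ternary}
Let $k\geq4$. For all sufficiently large $m$, there is an unsolvable GCSP with
one clause for each triple of variables, such that:
\begin{enumerate}
\item Every elimination refutation of order $k-1$, flat or not, has length
$\Omega(m^{k-1})$.
\item The lemma calculus has a tree-shaped refutation with $O(\log^k m)$
lemmas.
\end{enumerate}
\end{thm}

\begin{thm}
\label{Thm_binary}
Let $k\geq3$. For all sufficiently large $m$, there is an unsolvable GCSP with
one clause for each pair of variables, such that:
\begin{enumerate}
\item For $2\leq\ell<k$, every flat elimination refutation of order $\ell$ has
length at least $m^{k-\ell-o(1)}$. For $\ell=2$, flatness need not be assumed.
\item The lemma calculus has a tree-shaped refutation with $m^{o(1)}$ lemmas.
\end{enumerate}
\end{thm}

\noindent
The exponents $k-1$ and $k-\ell$ are optimal (Lemma~\ref{Lem_upper}). A GCSP
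as in Theorem~\ref{Thm_binary} is a $k$-partite graph without a $k$-clique, so
this theorem gives the exact exponent of flat elimination on the partite
clique problem.

The closest earlier work is that of Mitchell \cite{Mit03} and of Hwang and
Mitchell \cite{HM05}. They separate nogood resolution, which models branching
over all values of a variable, from constraint resolution, which is
essentially the lemma calculus. The separation in \cite{HM05} is exponential,
with a growing number of variables. Jeavons and Petke \cite{JP12} relate the
width of nogood-style derivations to local consistency. A nogood is a box
whose sides are singletons or all of $D$, and it can be made useless by
duplicating constants. Flat lemmas, which are also known as signed clauses or
generalized nogoods \cite{KB05}, are not affected by duplication. Our
separations hold for these stronger lemmas, survive free local reasoning, and
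have the largest possible gap between the exponents. The two kinds of step are
known in many-valued logic as signed parallel and signed binary resolution
\cite{BHM00}. We know of no earlier separation between them when all
projections are available.

For the clique problem, lower bounds of form $m^{\Omega(k)}$ are known for
tree-like \cite{BGL13} and regular resolution \cite{ABR21}, and a recent
preprint \cite{Ats26} states one for general resolution. These results do not
determine the exponent. Ours do, but for a different calculus: our instances
are easy for propositional resolution.

Section~\ref{Sect_learning} shows that the algorithm of \cite{dN18} constructs
elimination refutations, and proves the upper bounds.
Section~\ref{Sect_counting} gives a method for counting eliminations.
Section~\ref{Sect_instances} describes the instances and their short
refutations. The lower bounds are proved in Sections~\ref{Sect_ternary} and
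\ref{Sect_binary}. In Section~\ref{Sect_SAT}, we apply the SAT translations
and the filter of \cite{dN18} to the same instances.

\section{Conflict Learning as Elimination}
\label{Sect_learning}

Algorithm 3.3 of \cite{dN18} obtains its lemmas from a single procedure, given
in the proofs of \cite[Lemmas 4.6 and 4.7]{dN18}, which we call \emph{conflict
analysis}. Its input is a substitution $\Theta$ and a clause in which every
substlet either conflicts with $\Theta$, or together with $\Theta$ falsifies a
known lemma. Its output is a flat lemma that is false under $\Theta$.

\begin{lem}
\label{Lem_algorithm}
Assume that all clauses have at most $\ell$ variables. If an algorithm obtains
all its lemmas by conflict analysis and reaches the empty lemma, then the
projections and resolvents constructed on the way form a flat elimination
refutation of order $\ell$.
\end{lem}
\begin{proof}
Projections are instances of LOCAL. Every other lemma constructed by conflict
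analysis is a resolvent $\lambda$ on an unassigned variable $v$, and the proof
of \cite[Lemma 4.7]{dN18} establishes that $\lambda(v)=\emptyset$. Hence
$\lambda$ ignores $v$, and for every $x$ some premise $\lambda_j$ has
$x\notin\lambda_j(v)$. Since $\lambda_j(w)\subseteq\lambda(w)$ for $w\neq v$,
this premise rejects every $\alpha$ with $\alpha(v)=x$ that $\lambda$ rejects.
\end{proof}

\noindent
The lemma makes no assumption about the search. It allows any choice of
clauses and substlets, any policy for forgetting, restarts, and jumping back
to the shortest substitution that falsifies a lemma. It also allows substlets
to be removed during propagation because of learnt lemmas, since conflict
analysis already handles that case. An implementation may combine the steps of
one analysis, but analysing a clause $C$ accounts for at most $\ell|C|$
eliminations. Our lower bounds therefore also apply, up to the factor $\ell$,
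to the total size of the clauses analysed.

\begin{lem}
\label{Lem_upper}
Consider an unsolvable GCSP, and let $m\geq2$ and $2\leq\ell<k$.
\begin{enumerate}
\item If all clauses have at most $\ell$ variables, there is a flat
elimination refutation of order $\ell$ and length at most $2m^{k-1}$.
\item If all clauses are binary, there is one of length at most
$(\ell+1)m^{k-\ell}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $[\Theta]$ for the box of total extensions of $\Theta$, and let $\Theta$
have domain $\{1,\ldots,j\}$. For $j=k$, the box $[\Theta]$ is LOCAL. For
$j<k$, it follows from the boxes $[\Theta\cup\{(j+1)/x\}]$ by one elimination.
This proves (1).

For (2), it suffices to derive $[\Theta]$ with $\ell$ eliminations when
$j=k-\ell$. If $\Theta$ is inconsistent, $[\Theta]$ is LOCAL. Otherwise, for
$a>j$, let $B_a$ be the set of $x$ for which $\Theta\cup\{a/x\}$ is
consistent. Put
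\[ F_i=\{\alpha\in[\Theta]\mid\alpha(a)\in B_a\text{ for all }a>i\}
   \qquad(j\leq i\leq k). \]
Every member of $F_j$ violates a clause on the last $\ell$ variables, so $F_j$
is LOCAL. For $i>j$, we obtain $F_i$ by elimination with pivot $i$. The
premise for $x$ is $F_{i-1}$ if $x\in B_i$, and the LOCAL lemma
$[\Theta\cup\{i/x\}]$ otherwise. Finally, $F_k=[\Theta]$.
\end{proof}

\begin{lem}
\label{Lem_flatten}
An elimination refutation of order $2$ can be made flat without increasing its
length.
\end{lem}
\begin{proof}
For $|W|\leq2$, let $F_W$ be the set of all $\alpha\in D^V$ that are
inconsistent on $W$. We replace each lemma $F$ in turn by a superset that is
either an $F_W$, or a box obtained by elimination. For LOCAL lemmas this is
immediate. Let $F$ have pivot $v$, and let $F_x$ be the replacement of the
premise for $x$. If some $F_x$ is an $F_W$ with $v\notin W$, then
$F\subseteq F_W$, because both ignore $v$. Otherwise, all sets
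$\{\alpha\mid\alpha[v:=x]\in F_x\}$ are boxes. Their intersection contains $F$
and follows from the $F_x$ by elimination.
\end{proof}

\section{Counting Eliminations}
\label{Sect_counting}

Fix an order $\ell<k$. We measure the progress of a refutation by the
substitutions that are one assignment short of being a solution.

\begin{defi}
\label{Def_extensible}
A $v$-\emph{tuple} is a consistent substitution $\Theta$ with domain
$V\setminus\{v\}$. We write $\Theta+y$ for $\Theta\cup\{v/y\}$. A lemma $F$
that ignores $v$ \emph{rejects} $\Theta$ if it contains the substitutions
$\Theta+y$.

Let $0<\delta\leq1$. A set $X$ of $v$-tuples rejected by $F$ is
$\delta$-\emph{extensible in} $F$ if there are $U\subseteq V\setminus\{v\}$
and tuples $\Theta_u\in X$ $(u\in U)$, such that for at least $\delta m$
constants $y$, some $T\subseteq F$ has the following properties:
\begin{enumerate}
\item[(T1)] The members of $T$ agree outside $U$, and assign $y$ to $v$.
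\item[(T2)] For each $u\in U$, the substitution $\Theta_u+y$ belongs to $T$
and is consistent on $V\setminus\{u\}$.
\item[(T3)] For each $W$ with $|W|\leq\ell$, some member of $T$ is consistent
on $W$.
\end{enumerate}
\end{defi}

\noindent
If $X$ is extensible, then rejecting it requires that a neighbouring tuple was
rejected before. The next lemma turns this into a lower bound. Going through a
proof in order and discarding a few objects at each line is the bottleneck
counting of Haken and Cook \cite{HC99}, see also \cite{GGKS18}.

\begin{lem}
\label{Lem_counting}
Assume that for every $v$ there are at least $M>0$ different $v$-tuples.
Consider an elimination refutation of order $\ell$ and length $L$. Assume that
for each of its eliminations, with conclusion $F$ and pivot $v$, every set of
more than $K$ $v$-tuples rejected by $F$ is $\delta$-extensible in $F$. Then
\[ L\ \geq\ \frac MK\Bigl(\frac{\delta}{k2^{k+1}}\Bigr)^{k-1}. \]
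\end{lem}
\begin{proof}
Put $\theta=\delta m/(k2^k)$. We maintain a growing set $Z$ of tuples, which
is initially empty. A substitution with $j\leq k-1$ assignments is
\emph{heavy} if at least $\theta^{k-1-j}$ members of $Z$ extend it. A tuple is
\emph{light} if none of its restrictions, itself included, is heavy. Members
of $Z$ are not light, and a tuple that is light was light at all earlier
moments.

We visit the eliminations in order. At a conclusion $F$ with pivot $v$, let
$X$ be the set of light $v$-tuples that $F$ rejects, and add $X$ to $Z$. We
claim that $|X|\leq K$.

Suppose not, and consider the moment before $X$ is added. Take $U$ and
$\Theta_u$ from Definition~\ref{Def_extensible}. If $\Delta$ is a restriction
of $\Theta_u$ to a subset of $V\setminus\{u,v\}$, then $\Delta$ is not heavy.
Hence $\Delta\cup\{v/y\}$ is heavy for fewer than $\theta$ constants $y$.
There are fewer than $k2^k$ pairs $(u,\Delta)$. So we can choose $y$ and $T$
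satisfying (T1)--(T3), such that for every $u\in U$, the restriction
$\Theta'_u$ of $\Theta_u+y$ to $V\setminus\{u\}$ is a light $u$-tuple.

Let $F'$ be the first lemma of the refutation that contains $T$. It precedes
$F$, because the premise of $F$ for $y$ contains $T$. By (T3) it is not LOCAL,
so it has a pivot $u$. If $u\notin U$, the members of $T$ agree on $u$, and a
premise of $F'$ contains $T$, contrary to the choice of $F'$. If $u\in U$,
then $F'$ rejects $\Theta'_u$. This tuple was light when $F'$ was visited, so
it was added to $Z$, and it cannot be light now. This proves the claim.

At the end, $|Z|\leq KL$. The last lemma $D^V$ is not LOCAL, because $M>0$ and
$\ell<k$. If $v$ is its pivot, no $v$-tuple is light any more. For each
$J\subseteq V\setminus\{v\}$, at most $|Z|/\theta^{k-1-|J|}$ substitutions
with domain $J$ are heavy, and each extends to at most $m^{k-1-|J|}$
$v$-tuples. Therefore $M\leq2^{k-1}KL\,(m/\theta)^{k-1}$.
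\end{proof}

\section{Instances Based on Pointers and Tables}
\label{Sect_instances}

Our instances express a parity contradiction in the style of Tseitin
\cite{Tse68}. Each of its bits is found by looking up a pointer, which belongs
to one variable, in a table, which belongs to another. This is the index
gadget of Raz and McKenzie \cite{RM99}. A refutation that can look at each
variable twice reads all pointers first. An elimination refutation has to
forget a variable before it can look at it again.

\begin{defi}
\label{Def_labelling}
Fix a set of \emph{positions}. A \emph{table} is a partial function from
positions to $\{0,1\}$. Two tables \emph{clash} if they hold different bits at
some position. Below, $a,b,c$ are distinct variables, and bits are added
modulo $2$. A \emph{labelling} gives every constant $x$, at every variable
$a$,
\begin{itemize}
\item \emph{offsets} $\varepsilon_{ac}(x)\in\{0,1\}$, whose sum over $c$ is
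$1$ for $a=1$, and $0$ for $a\neq1$;
\item a \emph{pointer} $\tau_a^{bc}(x)=\tau_a^{cb}(x)$, which is a position,
for every pair $\{b,c\}$;
\item a table $\xi_{abc}(x)$ for every ordered pair $(b,c)$.
\end{itemize}
The offsets and pointers form the \emph{header} of $x$ at $a$. Under a
substitution $\Theta$, we write $\varepsilon_{ac}$ for
$\varepsilon_{ac}(\Theta(a))$, and $z_{abc}$ for the bit that
$\xi_{abc}(\Theta(a))$ holds at position $\tau_c^{ab}(\Theta(c))$, if there is
one. Note that $z_{abc}$ does not depend on $\Theta(b)$. The \emph{equations}
are
\[ \begin{array}{lll}
\EQ_{ab;c}: & z_{abc}+z_{bac}=0, & \text{with variables } a,b,c,\\[2pt]
\PAR_{ac}: & \varepsilon_{ac}+\varepsilon_{ca}+\sum_b(z_{abc}+z_{cba})=0,
 & \text{with variables } a,c.
\end{array} \]
We identify $\EQ_{ab;c}$ with $\EQ_{ba;c}$, and $\PAR_{ac}$ with $\PAR_{ca}$.
\end{defi}

\begin{lem}
\label{Lem_odd}
If all $z_{abc}$ are defined under a total substitution, then an odd number of
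equations fail.
\end{lem}
\begin{proof}
Add all left hand sides. Each $z_{abc}$ occurs twice, and the offsets sum to
$1$.
\end{proof}

\begin{defi}
The \emph{ternary GCSP} of a labelling with total tables has a clause for
every triple of variables. Its substlets are the substitutions on the triple
that satisfy all equations whose variables lie in the triple.

The \emph{binary GCSP} of a labelling has a clause for every pair $\{a,c\}$.
Its substlets are the substitutions $\Theta$ on $\{a,c\}$ under which all
$z_{abc}$ and $z_{cba}$ are defined, $\PAR_{ac}$ holds, and there is no $b$
for which $\xi_{acb}(\Theta(a))$ clashes with $\xi_{cab}(\Theta(c))$.
\end{defi}

\noindent
In the binary GCSP, if both bits of $\EQ_{ac;b}$ are defined and the equation
fails, then two tables clash, and the clause $\{a,c\}$ is violated.

\begin{lem}
\label{Lem_short}
If at most $H$ different headers occur at each variable, then the ternary and
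the binary GCSP have tree-shaped refutations in the lemma calculus with at
most $(2k+1)3^{k^3}H^k$ lemmas. In particular, they are unsolvable.
\end{lem}
\begin{proof}
We build a tree of nonempty boxes with root $D^V$. For $a=1,\ldots,k$, split
the side of $a$ according to the header. After that, all pointers are fixed
within each box, so that $z_{abc}$ depends only on the value of $a$. For
$a=1,\ldots,k$, split the side of $a$ once more, according to the values ($0$,
$1$ or undefined) of all $z_{abc}$. The tree has depth $2k$ and at most
$3^{k^3}H^k$ leaves. Every inner box is the resolvent of its children.

Within a leaf, all offsets and all $z_{abc}$ are fixed. By
Lemma~\ref{Lem_odd}, some bit is undefined or some equation fails throughout
the leaf. In both cases all its members violate the same clause, so the leaf
is a projection.
\end{proof}

\section{Matching with Ternary Atoms}
\label{Sect_ternary}

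Let $k\geq4$ and $\delta=2^{-3k^3}$. We use
$t=\lceil8(k^2+1)2^{k^3}\ln m\rceil$ positions. For each variable $a$ and
constant $x$, we choose offsets with the required sum, total tables, and one
position $\tau_a(x)$ that serves as all pointers of $x$ at $a$. The choices
are uniform and independent.

\begin{lem}
\label{Lem_random3}
With probability $1-o(1)$, the following holds. Let $v\neq r$ be variables,
and let $A_a\subseteq D$ $(a\neq v)$ have size at most $k$. Then for all
prescribed bits $e_a$, $h(a,b,x)$ and $q(b,a)$, at least $\delta m$ constants
$y$ satisfy
\begin{enumerate}
\item $\varepsilon_{va}(y)=e_a$ for $a\neq v,r$;
\item $\xi_{abv}(x)$ holds $h(a,b,x)$ at $\tau_v(y)$, for all $a,b$ and
$x\in A_a$;
\item $\xi_{vba}(y)$ holds $q(b,a)$ at $\tau_a(x)$, for all $a,b$ and
$x\in A_a$.
\end{enumerate}
\end{lem}
\begin{proof}
There are $O(m^{k^2})$ prescriptions. Fix one. Each position is suitable for
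(2) with probability at least $2^{-k^3}$, independently. By Chernoff's bound,
at least a fraction $2^{-k^3-1}$ of the positions is suitable, except with
probability $\exp(-2^{-k^3}t/8)\leq m^{-k^2-1}$. Condition on labels at the
variables other than $v$ for which this is the case. Each $y$ then satisfies
(1)--(3) independently, with probability at least
$2^{-k}2^{-k^3-1}2^{-k^3}\geq2\delta$. The probability that fewer than
$\delta m$ do so is at most $\exp(-\delta m/4)$.
\end{proof}

\noindent
We fix such a labelling and take its ternary GCSP. A substitution with at
least three variables is consistent iff it satisfies \emph{its equations},
those whose variables lie in its domain.

\begin{lem}
\label{Lem_extend3}
Let $\Theta$ have domain $W$ with $|W|\leq k-2$, and let $v\notin W$. If
$\Theta$ satisfies its equations, then so does $\Theta\cup\{v/y\}$, for at
least $\delta m$ constants $y$.
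\end{lem}
\begin{proof}
Apply Lemma~\ref{Lem_random3} with some $r\notin W\cup\{v\}$, with
$A_a=\{\Theta(a)\}$ for $a\in W$, and with the other $A_a$ empty. Take $h=0$,
which ensures $\EQ_{ab;v}$. Take $q(b,a)=z_{bva}$ for $a,b\in W$, which
ensures $\EQ_{vb;a}$, and $q(b,a)=0$ otherwise. For $a\in W$, choose $e_a$ so
that $\PAR_{av}$ holds.
\end{proof}

\begin{lem}
\label{Lem_extensible3}
Let $\ell=k-1$, and let $F$ be any lemma that ignores $v$. Every set $X$ of
more than $2^{k^2}k^k$ $v$-tuples rejected by $F$ is $\delta$-extensible in
$F$.
\end{lem}
\begin{proof}
More than $k^k$ members of $X$ agree on all bits $\varepsilon_{av}$ and
$z_{bva}$. Some variable $u$ takes at least $k$ values among them. For each
$w\in V\setminus\{u,v\}$, choose one of these members as $\Theta_w$, in such a
way that the values $\Theta_w(u)$ are distinct.

Apply Lemma~\ref{Lem_random3} with $r=u$ and
$A_a=\{\Theta_w(a)\mid w\neq u,v\}$. Put $h(u,w,\Theta_w(u))=1$ for each $w$,
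and $h=0$ elsewhere. Put $q(b,a)=z_{bva}$ and
$e_a=\varepsilon_{av}+\sum_bq(b,a)$. Let $y$ be one of the resulting
constants, and consider $\Theta_w+y$.

The equations without the variable $v$ hold, because $\Theta_w$ is consistent.
The equations $\EQ_{vb;a}$ hold by the choice of $q$. Among the bits
$z_{abv}$, only $z_{uwv}$ is $1$. Hence $\EQ_{uw;v}$ fails, the other
$\EQ_{ab;v}$ hold, and $\PAR_{av}$ holds for $a\neq u$. The only equation left
is $\PAR_{uv}$, and it holds by Lemma~\ref{Lem_odd}. So $\Theta_w+y$ is
consistent on every set that omits $u$, $v$ or $w$.

Take $U=V\setminus\{v\}$, let $\Theta_u$ be any of the $\Theta_w$, and take
$T=\{\Theta_w+y\mid w\neq u,v\}$. Then (T1)--(T3) hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_ternary}]
By Lemma~\ref{Lem_extend3}, there are at least $(\delta m)^{k-1}$ $v$-tuples
for every $v$. Since $\delta$ depends only on $k$, part (1) follows from
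Lemmas~\ref{Lem_counting} and \ref{Lem_extensible3}. Part (2) is
Lemma~\ref{Lem_short} with $H=2^kt$.
\end{proof}

\section{Matching with Binary Atoms}
\label{Sect_binary}

A binary clause cannot see the pointer of a third variable, so it has to
compare complete tables. Total random tables would nearly always clash, and
for that reason we use sparse ones. Let $k\geq3$, let $\log$ have base $2$,
and put
\begin{gather*}
n=\lceil1000k\ln m\rceil,\qquad t=\bigl\lceil2^{\sqrt{\log m}}\,\bigr\rceil,
\qquad N=k^2n,\qquad Q=n(2t)^k,\\
\eta=\frac1{576k},\qquad d=\Bigl\lceil\frac{6\log m}{\log t}\Bigr\rceil,
\qquad\delta=2^{-k-1}\bigl(4t(nt+1)\bigr)^{-k^2}.
\end{gather*}
The positions are $0$ and the pairs $(i,p)$ with $1\leq i\leq n$ and
$1\leq p\leq t$. We call $i$ the \emph{block} of $(i,p)$. Every table holds
$0$ at position $0$. In each block it is defined at exactly one random
position, where it holds a random bit. Pointers are random positions, and
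offsets are random with the required sum. All choices are uniform and
independent. There are at most $H=2^k(nt+1)^{k^2}$ headers at each variable.
The numbers $Q$, $H$ and $1/\delta$ are all $m^{o(1)}$.

We need three lemmas about this labelling. The first corresponds to
Lemma~\ref{Lem_random3}.

\begin{lem}
\label{Lem_random2}
With probability $1-o(1)$, the following holds. Let $v\neq r$ be variables.
For $a\neq v$, let $A_a$ be a set of at most $k$ constants that have the same
header at $a$. Prescribe bits $e_a$ and positions $\pi^{ab}=\pi^{ba}$. For
each nonempty $A_a$, with pointers $\tau_a^{vb}$, prescribe bits $q(b,a)$.
Assume that every $\xi_{bva}(x)$ with $x\in A_b$ holds $q(b,a)$ at
$\tau_a^{vb}$, and that $q(b,a)=0$ if $\tau_a^{vb}=0$. Then at least
$\delta m$ constants $y$ satisfy
\begin{enumerate}
\item $\varepsilon_{va}(y)=e_a$ for $a\neq v,r$, and
$\tau_v^{ab}(y)=\pi^{ab}$ for all $a,b$;
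\item $\xi_{vba}(y)$ holds $q(b,a)$ at $\tau_a^{vb}$, whenever
$A_a\neq\emptyset$;
\item $\xi_{vba}(y)$ does not clash with $\xi_{bva}(x)$, for all $a,b$ and
$x\in A_b$.
\end{enumerate}
\end{lem}
\begin{proof}
Condition on the labels at the variables other than $v$, and fix one of the
$m^{O(1)}$ prescriptions. Condition (2) concerns at most one block of
$\xi_{vba}(y)$. It is met there with probability $1/(2t)$, and by assumption
it then causes no clash. In any other block, at most $k$ of the $2t$ outcomes
cause a clash. So each table satisfies (2) and (3) with probability at least
$(1-k/(2t))^n/(2t)\geq1/(4t)$. It follows that each $y$ satisfies (1)--(3)
independently, with probability at least $2\delta$. Fewer than $\delta m$ do
so with probability at most $\exp(-\delta m/4)$.
\end{proof}

\begin{defi}
We call $(b,c,i,p,\beta)$ an \emph{entry of $x$ at $u$} if $\xi_{ubc}(x)$
holds $\beta$ at $(i,p)$. A constant has at most $N$ entries at $u$. The entry
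$(w,c,i,p,\beta)$ at $u$ \emph{clashes} with the entry $(u,c,i,p,1-\beta)$ at
$w$.

Let $u\neq v$, and let $R\subseteq V\setminus\{u,v\}$ be nonempty. A
\emph{request} consists of a block $i$ and a pair $(p_w,\beta_w)$ for each
$w\in R$. A constant \emph{meets} the request if it has all entries
$(w,v,i,p_w,\beta_w)$ at $u$. The number of requests is $G=n(2t)^{|R|}<Q$.
\end{defi}

\begin{lem}
\label{Lem_entries}
With probability $1-o(1)$, for all $u,v,R$:
\begin{enumerate}
\item Any two distinct constants have fewer than $d$ common entries at $u$.
\item Any $Q$ distinct constants together meet all but at most $\eta G$
requests.
\end{enumerate}
\end{lem}
\begin{proof}
Two given constants share $d$ entries with probability at most
$(N/t)^d\leq t^{-d/2}\leq m^{-3}$. This gives (1). For (2), fix a set of more
than $\eta G$ requests, and let $\eta_i$ be the fraction of the requests of
block $i$ that belong to it. A constant meets one uniformly random request in
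each block. So it meets none in the set with probability
$\prod_i(1-\eta_i)\leq e^{-\eta n}\leq m^{-3/2}$. The union bound over sets of
requests and of constants gives $2^Gm^Qm^{-3Q/2}=o(1)$.
\end{proof}

\noindent
In Section~\ref{Sect_ternary}, we used a different tuple for each failing
equation. Here we will take one tuple and exchange only its value at $u$. For
each $w\in R$, we need a replacement that clashes with the value of $w$ at a
chosen position, and does not clash with the other values. The following
definition serves to find such replacements.

\begin{defi}
Fix $u,v,R$. A \emph{supply} $(f,Y)$ consists of a subset $Y$ of the entries
of some constant at $u$, and a partial function $f$ from requests to
constants, such that
\begin{itemize}
\item $f$ is undefined on at most $\eta G$ requests, and otherwise $f(E)$
meets $E$;
\item each entry at $u$ outside $Y$ belongs to $f(E)$ for at most $2\eta G/N$
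requests $E$.
\end{itemize}
Let $\Delta$ be a substitution with domain $R$, and let $i$ be a block. For
$w\in R$, let $(u,v,i,p_w,\beta_w)$ be the entry of $\Delta(w)$ in block $i$
of the table $\xi_{wuv}$. Let $E_i^w$ be the request formed by $i$ and these
pairs, with the single bit $\beta_w$ flipped. Block $i$ \emph{succeeds for}
$\Delta$ if for every $w\in R$, the constant $f(E_i^w)$ is defined, and none
of its entries at $u$ outside $Y$, other than the flipped one, clashes with an
entry of a $\Delta(w')$ at $w'\in R$.
\end{defi}

\begin{lem}
\label{Lem_success}
With probability $1-o(1)$, the following holds for all $u,v,R$ and every
supply. Among any $Q$ substitutions with domain $R$ that differ pairwise at
every variable, there is one for which some block succeeds.
\end{lem}
\begin{proof}
Condition on the labels at $u$, and fix a supply and a substitution $\Delta$.
Only entries in the tables $\xi_{wuc}(\Delta(w))$ with $w\in R$ matter. There
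are at most $N$ of them, and each clashes with one possible entry at $u$. We
divide them into independent groups. For $1\leq i\leq n$, group $i$ consists
of the entries with $c=v$ in block $i$. Group $0$ consists of the rest. Group
$i$ determines the requests $E_i^w$, and each of these is uniformly
distributed over the requests of block $i$. The only entry of $f(E_i^w)$ that
clashes with group $i$ is the flipped one.

Suppose that no block succeeds. For each block $i$, let $g(i)=0$ if some
$f(E_i^w)$ is undefined. Otherwise, let $g(i)\neq i$ be a group involved in a
forbidden clash. In the graph with edges $\{i,g(i)\}$, no subgraph has more
edges than vertices, so the graph is $3$-colourable. Hence there is a set $I$
of at least $n/3$ blocks such that $g(i)\notin I$ for all $i\in I$.

We bound the probability that this happens with a given $I$. Condition on the
groups outside $I$. Call a request $E$ \emph{bad} if $f(E)$ is undefined, or
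has an entry outside $Y$ that clashes with one of these groups. At most
$\eta G+N\cdot2\eta G/N=3\eta G$ requests are bad. So if $\eta_i$ is the
fraction of bad requests in block $i$, then $\sum_i\eta_i\leq3\eta n$. For
every $i\in I$, one of the $E_i^w$ has to be bad. These events are
independent, and by the inequality of arithmetic and geometric means, they all
occur with probability at most
\[ \prod_{i\in I}k\eta_i\ \leq\ \Bigl(\frac{3k\eta n}{|I|}\Bigr)^{|I|}
   \ \leq\ (9k\eta)^{|I|}\ \leq\ 64^{-n/3}=4^{-n}. \]
Summing over $I$, we find that no block succeeds for $\Delta$ with probability
at most $2^{-n}\leq m^{-600k}$.

For $Q$ substitutions that differ pairwise at every variable, these events are
independent. There are at most $m2^N(m+1)^G\leq m^{3Q}$ supplies, and at most
$m^{kQ}$ choices of the substitutions. The union bound gives
$m^{(k+3-600k)Q}=o(1)$.
\end{proof}

\noindent
We fix a labelling with the properties of Lemmas~\ref{Lem_random2},
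\ref{Lem_entries} and \ref{Lem_success}, and take its binary GCSP.

\begin{lem}
\label{Lem_extend2}
Let $\Theta$ be consistent, with domain $W$ of size at most $k-2$, and let
$v\notin W$. Then $\Theta\cup\{v/y\}$ is consistent for at least $\delta m$
constants $y$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{Lem_random2} with some $r\notin W\cup\{v\}$, with
$A_a=\{\Theta(a)\}$ for $a\in W$, and with the other $A_a$ empty. Take all
$\pi^{ab}=0$, so that $z_{abv}=0$ for $a\in W$. For $a,b\in W$, take
$q(b,a)=z_{bva}$, which is defined because $\Theta$ does not violate the
clause $\{a,b\}$. Take $q(b,a)=0$ for $b\notin W$. For $a\in W$, choose $e_a$
so that $\PAR_{av}$ holds.
\end{proof}

\noindent
Put $\rho=2N^2/\eta$ and $Q_1=2Q\rho^d$. Since $\rho=O(\log^2m)$ and
$d=O(\sqrt{\log m})$, we have $Q_1=m^{o(1)}$.

\begin{lem}
\label{Lem_extensible2}
Let $2\leq\ell<k$, and let $F$ be a box that ignores $v$. Every set $X$ of
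more than
\[ K=H^k\,2^{k^3}(kQ_1)^k\,m^{\ell-1}=m^{\ell-1+o(1)} \]
$v$-tuples rejected by $F$ is $\delta$-extensible in $F$.
\end{lem}
\begin{proof}
We first thin out $X$ three times. The second step is the sunflower argument
of Erd\H{o}s and Rado \cite{ER60}, and the third is the usual passage to a
spread subfamily, see \cite{ALWZ21}.

\emph{Step 1.} Choose $X_0\subseteq X$ with $|X_0|>(kQ_1)^km^{\ell-1}$, whose
members agree on all headers, and on all bits $z_{abc}$ with $a,c\neq v$.
These bits are defined, because tuples are consistent.

\emph{Step 2.} Let $\Gamma$ be a maximal substitution that is extended by at
least $|X_0|/(kQ_1)^{|\Gamma|}$ members of $X_0$, and let $X_\Gamma$ be the
set of these members. Let $P$ be the set of variables other than $v$ on which
$\Gamma$ is undefined. Since $|X_\Gamma|>m^{\ell-1}$, we have $|P|\geq\ell$.
By maximality, each assignment to a variable of $P$ occurs in fewer than
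$|X_\Gamma|/(kQ_1)$ members of $X_\Gamma$. So we can greedily choose a set
$X_1\subseteq X_\Gamma$ of $Q_1$ tuples that differ pairwise at every variable
of $P$. Fix $u\in P$ and put $R=P\setminus\{u\}$.

\emph{Step 3.} Start with $X_1$. As long as some entry at $u$ belongs to at
least a fraction $1/\rho$ of the remaining values of $u$, but not to all of
them, keep only the tuples whose value has this entry. After $d$ rounds, at
least $2Q$ distinct constants would have $d$ common entries. By
Lemma~\ref{Lem_entries}(1), the process stops earlier, with a set $X_2$ of at
least $2Q$ tuples. Let $B$ be the set of their values at $u$, and let $Y$ be
the set of entries common to all members of $B$. Every other entry belongs to
less than a fraction $1/\rho$ of $B$.

\emph{Step 4.} We construct a supply $(f,Y)$ with values in $B$, treating the
requests one by one. Call an entry outside $Y$ \emph{full} once it belongs to
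$f(E)$ for at least $\eta G/N$ requests $E$. For the next request $E$, let
$f(E)$ be a member of $B$ that meets $E$ and has no full entry, if there is
one. No entry outside $Y$ is used more than $\eta G/N+1\leq2\eta G/N$ times.
At the end, at most $N^2/\eta=\rho/2$ entries are full. Hence at least
$|B|/2\geq Q$ members of $B$ never had a full entry, and $f$ is defined on all
requests that they meet. By Lemma~\ref{Lem_entries}(2), $(f,Y)$ is a supply.

\emph{Step 5.} By Lemma~\ref{Lem_success}, some block $i$ succeeds for the
restriction to $R$ of some $\Theta\in X_2$. Let $(p_w,\beta_w)$ be the
corresponding pairs. For $w\in R$, put $x_w=f(E_i^w)$ and
$\Theta^w=\Theta[u:=x_w]$. Because $F$ is a box, it contains all total
extensions of $\Theta^w$.

A bit $z_{abc}$ depends only on a table at $a$ and the header at $c$. So by
Step 1, $\Theta^w$ has the same headers as $\Theta$, and the same bits
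$z_{abc}$ for $a,c\neq v$. It therefore satisfies all equations without the
variable $v$. It can violate a clause only by a clash between $x_w$ and some
$\Theta(a)$. For $a\notin P$ there is no clash, because $x_w$ and $\Theta(a)$
occur together in a tuple of $X_2$. For $a\in R\setminus\{w\}$, the entries in
$Y$ cause no clash, because they also belong to $\Theta(u)$. The other entries
cause none, because block $i$ succeeds. So $\Theta^w$ violates at most the
clause $\{u,w\}$.

\emph{Step 6.} Apply Lemma~\ref{Lem_random2} with $r=u$, with
$A_u=\{x_w\mid w\in R\}$, and with $A_a=\{\Theta(a)\}$ for $a\neq u,v$. Take
$q(b,a)=z_{bva}$, which is permitted by Step 1. Take $\pi^{uw}=(i,p_w)$ for
$w\in R$, and all other $\pi^{ab}=0$. For $a\neq u$, the bit $z_{abv}$ is then
$\beta_a$ if $a\in R$ and $b=u$, and $0$ otherwise. For $a\neq u,v$, choose
$e_a$ so that $\PAR_{av}$ holds. Let $y$ be one of the resulting constants.
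Then $\Theta+y$ violates at most the clause $\{u,v\}$.

Now consider $\Theta^w+y$. Since $x_w$ meets $E_i^w$, all bits $z_{uav}$ are
defined, and they equal $z_{auv}$ except for $a=w$. So $\EQ_{uw;v}$ fails, and
the other $\EQ_{ab;v}$ hold. The equations $\EQ_{vb;a}$ hold by the choice of
$q$. The only equation not yet considered is $\PAR_{uv}$, and it holds by
Lemma~\ref{Lem_odd}. The tables of $y$ do not clash with those of $x_w$, so
the clause $\{u,v\}$ is not violated. Hence $\Theta^w+y$ violates at most the
clause $\{u,w\}$.

Take $U=\{u\}$, $\Theta_u=\Theta$ and
$T=\{\Theta+y\}\cup\{\Theta^w+y\mid w\in R\}$. Then (T1) and (T2) hold. A set
$W$ of at most $\ell$ variables omits a member of $P\cup\{v\}$. If it omits
$u$ or $v$, then $\Theta+y$ is consistent on $W$. If it omits $w\in R$, then
$\Theta^w+y$ is. This proves (T3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_binary}]
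By Lemma~\ref{Lem_extend2}, there are at least
$(\delta m)^{k-1}=m^{k-1-o(1)}$ $v$-tuples for every $v$.
Lemmas~\ref{Lem_counting} and \ref{Lem_extensible2} give the bound
$m^{k-\ell-o(1)}$ for flat refutations, and Lemma~\ref{Lem_flatten} extends it
to all refutations of order $2$. Part (2) is Lemma~\ref{Lem_short} with
$H=m^{o(1)}$.
\end{proof}

\section{Comparison with SAT Solving and Filtering}
\label{Sect_SAT}

We recall what we need of the two translations in
\cite[Definitions 6.2 and 6.3]{dN18}. Both have an atom $[s]$ for each
substlet, and contain $\bigvee_{s\in C}[s]$ for each clause $C$. The first
makes the substlets of a clause pairwise exclusive. For $s\in C$ and each
other clause that shares a variable with $C$, it states that $[s]$ implies one
of the substlets of that clause that do not conflict with $s$. The second has
pairwise exclusive atoms $[v/x]$ for each variable $v$, and states that $[s]$
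implies every assignment in $s$.

\begin{thm}
\label{Thm_SAT}
Apply either translation, and let $p$ be the resulting number of propositional
clauses. For the GCSP of Section~\ref{Sect_ternary}, the result has a
resolution refutation of length $O(p\log^km)$. For the GCSP of
Section~\ref{Sect_binary}, it has one of length $p\,m^{o(1)}$.
\end{thm}
\begin{proof}
For each variable $v$, we choose a set $\mathcal A_v$ of pairwise exclusive
atoms, each of which has a \emph{value}. In the second translation, these are
the atoms $[v/x]$, with value $x$. In the first, we fix a clause $C_v$ that
contains $v$, and take the atoms $[s]$ for $s\in C_v$, with value $s(v)$. For
a flat lemma $\lambda$, let $\widehat\lambda$ be the disjunction, over all
$v$, of the atoms in $\mathcal A_v$ whose value is in $\lambda(v)$. We derive
$\widehat\lambda$ for each lemma in the tree of Lemma~\ref{Lem_short}. We use
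weakening, which can be removed afterwards.

Let $\lambda$ be a projection of $C$. For each $s\in C$, choose $v$ with
$s(v)\in\lambda(v)$. Either $[s]\in\mathcal A_v$, so that $[s]$ occurs in
$\widehat\lambda$, or the translation has a clause that consists of $\neg[s]$
and atoms of $\mathcal A_v$ with value $s(v)$. Resolving these clauses with
$\bigvee_{s\in C}[s]$ takes at most $|C|=O(p)$ steps.

Let $\lambda$ be a resolvent with pivot $v$. We take the premises one at a
time, so assume that there are two. The atoms $g$ of $\widehat\lambda_1$ and
$g'$ of $\widehat\lambda_2$ that do not occur in $\widehat\lambda$ form two
disjoint subsets of $\mathcal A_v$. For each such $g$, we derive
$\neg g\vee\widehat\lambda$ from $\widehat\lambda_2$ and the clauses
$\neg g\vee\neg g'$, and use it to remove $g$ from $\widehat\lambda_1$. This
takes $O(|\mathcal A_v|^2)=O(p)$ steps. Altogether, we spend $O(p)$ steps per
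node of the tree.
\end{proof}

\noindent
In all cases $p=O(m^6)$, so the exponent does not grow with $k$.

The filter of \cite[Section 10]{dN18} examines sets of up to $S+1$ clauses,
and removes a substlet if it occurs in no solution of such a set. By
Lemmas~\ref{Lem_extend3} and \ref{Lem_extend2}, every substlet of our
instances extends consistently to every set of at most $k-1$ variables that
contains its domain. So the filter removes nothing if $3(S+1)<k$ in the
ternary case, or $2(S+1)<k$ in the binary case.

\section{Conclusions}

As long as conflict analysis removes its pivot, the worst-case number of
inference steps for ternary atoms is within a factor depending on $k$ of plain
backtracking. Better search heuristics do not change this, and neither do
richer lemmas or free reasoning about proper subsets of the variables. For
binary atoms and flat lemmas, free reasoning about $\ell$ variables gives
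exactly the exponent $k-\ell$.

The calculus of \cite{dN18} already contains a rule that escapes these bounds.
Our short refutations split the set of values of each variable twice, and
never reuse a lemma. In order to find them, a matching algorithm must be able
to resolve on a variable and keep it, as the solvers of \cite{VS10,ZZD26} do.

The lower bounds do not apply to the full lemma calculus. They also do not
cover the unrestricted lemmas of \cite[Section 5]{dN18}, whose resolvents may
keep substlets that mention the pivot. Our instances are random and require
$m$ to be very large compared with $k$, so they say nothing about the
benchmarks of \cite{dN18}. We leave open whether the full lemma calculus can
be forced to use $m^{k-O(1)}$ lemmas with atoms of bounded arity.

\end{document}
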